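# Phantom Risk: Limit Laws for Distributional Monte-Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The planners PATSO and CATSO of Trinh et al. score each edge of a search tree by the conditional value-at-risk (CVaR) of all values ever backed up through it. These values vary because the environment is random, but also because the planner's own estimates have changed. We ask how much of the second kind of variation is priced as risk, and answer by finding the limit law of the root error after $n$ simulations. For PATSO, on every finite tree with bounded rewards, $\sqrt n$ times the error converges, with all moments, to an explicit functional of Brownian motions. On regular trees we bound its mean and variance and determine exactly when it is Gaussian. At risk level $\tau$ and discount $\gamma$, a sequence of $H$ deterministic steps turns zero-mean sampling noise into a pessimistic bias of order $(2\gamma/\sqrt\tau)^H n^{-1/2}$, whose constant we determine within a factor $\sqrt{1-\tau}$. CATSO behaves differently. Away from the boundaries of its grid cells, errors below the root vanish from the limit. On a boundary, its estimates can fail to converge at all.

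## 1 Introduction

Monte-Carlo Tree Search (MCTS) values an action by aggregating the numbers that simulations have backed up through it. When the aggregate is a mean, estimation errors of opposite signs cancel. Trinh et al. [1] replaced the mean by the lower-tail CVaR. Their planners PATSO and CATSO store the distribution of all past backups at each edge, exactly or on a grid, and come with $O(n^{-1/2})$ root error bounds. A stored backup, however, contains the child's estimate as it stood at the time. The stored distribution therefore mixes the randomness of the environment with the planner's past mistakes. How much risk does such a planner invent?

A small example shows that the amount can be large. The empirical CVaR of $n$ draws from a lottery typically has an asymptotically centered error with standard deviation $\sigma/\sqrt n$. Put five deterministic, zero-reward steps in front of the lottery, and take $\gamma=0.9$ and $\tau=0.05$. This adds no randomness and no decisions. Yet PATSO's expected underestimate of the root value is asymptotically between $17{,}500\,\sigma/\sqrt n$ and $18{,}000\,\sigma/\sqrt n$. Each edge selects the lowest 5% of its child's past estimates and reports their average. We call the resulting bias *phantom risk*.

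Our contributions are:

- We find the limit law of PATSO's root error on every finite tree, allowing arbitrary bounded reward laws and tied actions (Theorem 5.4).
- On regular trees, we bound the bias from both sides, bound the variance, and give a necessary and sufficient condition for asymptotic normality (Theorem 5.6).
- We solve the example above almost exactly, and show that its rescaled error becomes deterministic as the depth grows (Theorem 6.1).
- We show that rounding can give CATSO a limit that does not depend on depth (Theorem 5.8), and can also make its recommendation change infinitely often (Proposition 6.2).

The existing $O(n^{-1/2})$ guarantees do not separate bias from noise, and they give the two planners the same statistical term. We are not aware of an earlier limit law for risk-sensitive tree search.

## 2 Related Work

**Error bounds for MCTS.** Shah et al. [2] proved an $O(n^{-1/2})$ root error bound using a polynomial bonus. Their node-by-node induction, which we also follow, has been extended to robust objectives [3], entropic risk [4] and nested CVaR [1]. Pariente and Indelman [5] give finite-sample bounds for nested CVaR planning by sparse sampling. These are upper bounds. The lower bounds of Orseau and Munos [6] concern the time needed to discover a good branch, whereas phantom risk occurs even with a single action. The closest work is [1]. Its analysis loses a factor $2\gamma/\tau$ per deterministic edge, and we show that the true factor is $2\gamma/\sqrt\tau$.

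**Limit laws for risk estimators.** The asymptotics of trimmed means and empirical CVaR for independent samples are classical, including the non-Gaussian limit at a non-unique quantile [7, 8]. Dentcheva et al. [9] treat plug-in estimators of composite risk functionals. Those estimators use only the latest inner estimate, while PATSO uses the whole history. It is known from Q-learning that averaging outdated targets slows convergence [10]. Here the outdated targets are also selected according to their errors.

**Running means of random walks.** Each order statistic of the running means of a random walk has the law of the corresponding slope of its convex minorant [11]. The marginal laws of the Brownian minorant are known [12]. Lemma A.2 belongs to this circle of results, and we claim no novelty for it. We derive it from the occupation-time density of Takács [13].

## 3 Setting

**Finite-depth planning.** Fix a finite tree with root $s_0$, a discount $\gamma\in(0,1]$ and a level $\tau\in(0,1)$. Each internal node $s$ has finitely many actions, and each edge $(s,a)$ has its own finite set of children. A pull of the edge draws an independent copy of a pair $(r,S)$. Here $r\ge0$ is a bounded reward and $S$ is a child, with $p_j:=\mathbb P(S=j)>0$. Leaves have value zero.

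A frontier node evaluated by the empirical CVaR of its rollouts is a special case: it has one action, whose reward is the rollout return. The constant $M$ bounds all values and backups.

**Lower-tail CVaR.** We use the standard representations
$$
\operatorname{CVaR}_\tau(Z)=\min_{0\le\xi\le1,\ \mathbb E\xi=\tau}\frac{\mathbb E[\xi Z]}{\tau}
=\max_{y}\Big\{y-\frac{\mathbb E(y-Z)_+}{\tau}\Big\}.\tag{1}
$$
The maximizers are the $\tau$-quantiles of $Z$. The CVaR of a list is that of its empirical law. Throughout, $U$ is uniform on $(0,1)$. The expression $\operatorname{CVaR}_\theta(f(U))$ is computed over $U$ alone, even when $f$ is random.

**Nested target.** Define recursively
$$
g:=r+\gamma V(S),\qquad Q(s,a):=\operatorname{CVaR}_\tau(g),\qquad V(s):=\max_aQ(s,a).
$$
Write $\Delta_a:=V(s)-Q(s,a)$, and let $\mathcal A^\star(s)$ be the set of actions with $\Delta_a=0$.

**The tail of an edge.** Let $[\eta,\eta']$ be the interval of $\tau$-quantiles of $g$, and put
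$$
p_j^<:=\mathbb P(S=j,\ g<\eta),\qquad p_j^=:=\mathbb P(S=j,\ g=\eta).
$$

## 4 Algorithms

We recall uncapped PATSO and fixed-grid CATSO from [1]. Every node and edge is indexed by its own visit count.

### 4.1 Q-Edges

The first arrival at an internal node returns a bounded rollout value $\widehat V_0$. Each later arrival pulls one action and returns the updated estimate. Let $\widehat V_k(s)$ be the estimate after $k$ pulls, and let $e_s(k):=\widehat V_k(s)-V(s)$. At leaves, $e_s\equiv0$. The $i$-th backup of an edge is
$$
x_i=r_i+\gamma\widehat V_{k_i}(S_i)=g_i+\gamma e_{S_i}(k_i),\qquad k_i:=\#\{l<i:S_l=S_i\}.\tag{2}
$$

**PATSO** stores $x_1,\dots,x_m$. **CATSO** fixes a grid $z_0<\dots<z_N$. It stores one pseudo-sample at each atom, together with each $x_i$ rounded to the nearest atom under a fixed tie rule. In both cases $\widehat Q_{a,m}$ is the CVaR of the stored list.

### 4.2 Selection

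Each action is first pulled once. After $t$ pulls, of which $T_a(t)$ went to $a$, the node selects a maximizer of
$$
\widetilde c_a(t)+C\,t^{1/4}\,T_a(t)^{-1/2},\qquad C>0.
$$
The Thompson score $\widetilde c_a(t)$ is the CVaR of the stored list under fresh $\mathrm{Dirichlet}(1,\dots,1)$ weights.

### 4.3 V-Backup and Recommendation

The node estimate is
$$
\widehat V_n(s)=\sum_a\frac{T_a(n)}{n}\,\widehat Q_{a,T_a(n)}.
$$
The root recommends a maximizer of $\widehat Q_{a,T_a(n)}$. As in [1], the simple regret is $\mathrm{SR}_\tau(n):=-\mathbb E\,e_{s_0}(n)$.

## 5 Theoretical Analysis

We obtain the limit law in three steps: (i) the exact allocation of visits at one node; (ii) a first-order expansion of the CVaR at one edge; (iii) induction over the tree. Step (i) is proved in Appendix B, and steps (ii) and (iii) in Appendix C. Appendix D analyzes the limit.

### 5.1 Visit Allocation at a Node

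**Definition 5.1 (Root-bounded sequence).** A random sequence $(Z_m)$ is *root-bounded* if $\|\max_{m\le n}|Z_m|\|_{L^p}=O(\sqrt n)$ for every $p<\infty$.

**Theorem 5.2 (Allocation).** *Run either planner. Suppose that $m(\widehat Q_{a,m}-Q(s,a))$ is root-bounded for every action at $s$. Then $n\,e_s(n)$ is root-bounded. Moreover, almost surely,*
$$
\frac{T_a(n)}{\sqrt n}\to\frac{C^2}{\Delta_a^2}\quad\text{if }\Delta_a>0,\qquad
\frac{T_a(n)}{n}\to\frac1{|\mathcal A^\star(s)|}\quad\text{if }\Delta_a=0.
$$

To first order, exploration therefore lowers the estimate at $s$ by $\kappa_s/\sqrt n$, where
$$
\kappa_s:=C^2\sum_{a:\Delta_a>0}\frac1{\Delta_a}.
$$

### 5.2 One-Step Expansion at an Edge

Under a small perturbation, samples with $g_i<\eta$ essentially stay in the tail, and samples with $g_i>\eta$ stay out. Among the samples with $g_i=\eta$, the perturbation decides which ones enter.

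To describe this choice, let $\mathcal W$ be the set of measurable *profiles* $w=(w_j)_j$ on $(0,1]$ satisfying
$$
p_j^<\le\tau w_j(u)\le p_j^<+p_j^=,\qquad\sum_j\int_0^1w_j(u)\,du=1.
$$
The number $w_j(u)$ is the weight given to backups from child $j$ made at fraction $u$ of the edge's history. For integrable $f=(f_j)_j$, set
$$
\Phi(f):=\inf_{w\in\mathcal W}\sum_j\int_0^1w_j(u)f_j(u)\,du.
$$

**Lemma 5.3 (One-step expansion).** *Fix an edge. For each $n$, let $(g_i,S_i)_{i\le m}$ be a deterministic list with $g_i\in[0,M]$ and $m=m_n\to\infty$. Suppose that*
$$
\frac1m\max_{l\le m}\ \sup_{j,y}\Big|\#\{i\le l:S_i=j,\ g_i\le y\}-l\,\mathbb P(S=j,\ g\le y)\Big|\to0.\tag{3}
$$
*If each $f_j$ is continuous on $[0,1]$ and $\varepsilon_n\downarrow0$, then*
$$
\frac{\operatorname{CVaR}_\tau\big((g_i+\varepsilon_nf_{S_i}(i/m))_{i\le m}\big)-\operatorname{CVaR}_\tau\big((g_i)_{i\le m}\big)}{\varepsilon_n}\to\Phi(f).
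$$

### 5.3 From One Step to the Tree

Attach to each edge an independent centered planar Brownian motion $(W,W')$. Its covariance at time one is that of $\big((\eta-g)_+/\tau,\ (\eta'-g)_+/\tau\big)$. Put $X_s\equiv0$ at leaves. With $d:=|\mathcal A^\star(s)|$, define for $t>0$
$$
\begin{aligned}
Y_{s,a}(t)&:=\frac{\max\{W(t),W'(t)\}}{t}+\gamma\inf_{w\in\mathcal W}\sum_j\int_0^1w_j(u)\,X_j(p_jtu)\,du,\\
X_s(t)&:=\frac1d\sum_{a\in\mathcal A^\star(s)}Y_{s,a}(t/d)-\frac{\kappa_s}{\sqrt t}.
\end{aligned}\tag{4}
$$
By induction, $X_s$ is almost surely continuous on $(0,\infty)$ and $O(t^{-3/4})$ at zero, so the integrals exist. Likewise $\mathbb E|X_s(1)|<\infty$, and $\sqrt c\,X_s(c\,\cdot)$ has the law of $X_s$ for every $c>0$.

**Theorem 5.4 (Limit law of PATSO).** *On every tree of Section 3, the processes $t\mapsto\sqrt n\,e_{s_0}(\lfloor nt\rfloor)$ can be coupled with $X_{s_0}$ so that they converge to it in probability, locally uniformly on $(0,\infty)$. Moreover,*
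$$
\sqrt n\,\big(\widehat V_n(s_0)-V(s_0)\big)\to X_{s_0}(1)
$$
*in law and with all moments.*

In particular, the $O(n^{-1/2})$ bound of [1, Theorem 5.6] holds for PATSO in this setting without unique optimal actions, and with no hypothesis on the local bandits. Its exact asymptotic constant is $\mathbb E|X_{s_0}(1)|$.

### 5.4 Bias, Variance and Normality

**Assumption 5.5 (Regular tree).** Each internal node has a unique optimal action. At that edge, $\eta=\eta'$, and $p_j^=>0$ for at most one child.

At the optimal edge of $s$, let $\sigma_s$ be the standard deviation of $(\eta-g)_+/\tau$. Set $\sigma_s=\kappa_s=0$ at leaves. Let $\theta\in[0,1]$ solve $\sum_j(p_j^<+\theta p_j^=)=\tau$, with $\theta=1$ if there is no atom at $\eta$.

Call a child $j$ *split* if $p_j^=>0$ and $0<\theta<1$, so that the tail contains only part of its atom. Define
$$
\lambda_j:=\frac{2\gamma\,(p_j^<+\sqrt\theta\,p_j^=)}{\tau\sqrt{p_j}},\qquad
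\chi_j:=\frac{\sqrt{\theta(1-\theta)}\,p_j^=}{p_j^<+\sqrt\theta\,p_j^=},\qquad
c_0:=\frac23\sqrt{\frac2\pi},
$$
with $\chi_j:=0$ when $j$ is not split.

Below, $v$ ranges over the nodes reached through optimal actions, and $|v|$ is the depth of $v$. The *gain* $\Pi_v$ is the product of the $\lambda_j$ along the path to $v$, with $\Pi_{s_0}=1$.

**Theorem 5.6 (Structure of the limit).** *Under Assumption 5.5, let $X:=X_{s_0}(1)$ and $\mu:=-\mathbb EX=\lim_n\sqrt n\,\mathrm{SR}_\tau(n)$.*

*(a) The bias satisfies*
$$
\sum_v\Pi_v\kappa_v\ \le\ \mu\ \le\ \sum_v\Pi_v\Big(\kappa_v+\sqrt{2/\pi}\,\sigma_v\Big).
$$
*In addition, $\mu\ge c_0\sum_{|v|=h}\Pi_v\chi_v\sigma_v$ for every $h\ge1$.*

*(b) Let $\Sigma^2:=\sum_v\binom{2|v|}{|v|}4^{-|v|}\,\Pi_v^2\sigma_v^2$. Then $\operatorname{Var}X\le\Sigma^2$, and $\mathbb P(X\ge-\mu+x)\le e^{-x^2/(2\Sigma^2)}$ for $x>0$.*

*(c) The variable $X$ is Gaussian, possibly degenerate, if and only if no node with $\Pi_v\sigma_v>0$ is a split child or a descendant of one. In that case $\mu=\sum_v\Pi_v\kappa_v$.*

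The last bound in (a) measures phantom risk. It does not involve the bonus $C$, so reducing exploration cannot remove it.

The lifting lemma of [1, Lemma 5.5] concerns a different estimator, in which every stored backup is recomputed from the child's latest estimate. We call this *refreshed PATSO*.

**Proposition 5.7 (Refreshed PATSO).** *Theorem 5.4 holds for refreshed PATSO with $X_j(p_jt)$ in place of $X_j(p_jtu)$ in (4). On a regular tree the limit is*
$$
\mathcal N\Big(-\sum_v\Pi'_v\kappa_v,\ \sum_v(\Pi'_v\sigma_v)^2\Big),
$$
*where $\Pi_v'$ is the path product of $\lambda_j':=\gamma(p_j^<+\theta p_j^=)/(\tau\sqrt{p_j})\le\lambda_j/2$.*

### 5.5 The Effect of the Grid

The *grid target* $V^{\rm grid}$ is defined as in Section 3, except that $g$ is $r+\gamma V^{\rm grid}(S)$ rounded to the grid. In the next theorem, all quantities refer to this target.

**Theorem 5.8 (Limit law of CATSO).** *Suppose that at every edge the support of $r+\gamma V^{\rm grid}(S)$ contains no midpoint $(z_i+z_{i+1})/2$. Then Theorem 5.4 holds for CATSO with the infimum term deleted from (4). If the root has a unique optimal action and $\eta=\eta'$ at that edge, then, whatever the depth of the tree,*
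$$
\sqrt n\,\big(\widehat V_n(s_0)-V^{\rm grid}(s_0)\big)\to\mathcal N(-\kappa_{s_0},\sigma_{s_0}^2)\quad\text{in law}.
$$

## 6 Worked Examples

### 6.1 A Delayed Lottery

Consider a path of $H\ge1$ deterministic, zero-reward edges followed by one lottery. Every internal node has one action. Assume that the lottery has a unique $\tau$-quantile, and that its parameter $\sigma$ from Section 5.4 is positive. Put $\lambda:=2\gamma/\sqrt\tau$.

**Theorem 6.1 (Phantom risk).** *Let $X^{(H)}$ be the limit of PATSO's rescaled root error. Then*
$$
\sqrt{1-\tau}\;c_0\sigma\lambda^H\ \le\ -\mathbb EX^{(H)}\ \le\ c_0\sigma\lambda^H,\qquad
\operatorname{Var}X^{(H)}\le\frac{\sigma^2\lambda^{2H}}{\sqrt{\pi H}}.
$$
*The first inequality is an equality at $H=1$. As $H\to\infty$, the ratio $X^{(H)}/(\sigma\lambda^H)$ converges in $L^2$ to a constant in $[-c_0,-c_0\sqrt{1-\tau}\,]$.*

On the same problem, the limit for refreshed PATSO is $\mathcal N(0,\gamma^{2H}\sigma^2)$.

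### 6.2 A Lottery on a Cell Boundary

Take $\gamma=\tau=1/2$ and the grid $\{0,1,2\}$. The root has two actions:

- Action 1 pays nothing and leads to a lottery that pays $0$ with probability $1/4$ and $2$ otherwise.
- Action 2 pays $0$ with probability $3/8$ and $1$ otherwise, and then stops.

The true values are $1/2$ and $1/4$. The grid value of action 1 is $0$ or $1$, depending on the tie rule. Thus both targets have a unique optimal action.

**Proposition 6.2 (CATSO need not converge).** *In this example, $\widehat Q_{1,m}$ converges in law to $(1-2A)_+$, where $A$ has the arcsine law on $(0,1)$. Almost surely, $\liminf_m\widehat Q_{1,m}=0$, $\limsup_m\widehat Q_{1,m}=1$, and the recommendation changes infinitely often.*

The convergence of every CATSO edge estimate, stated in [1, Theorem D.1], therefore needs a further hypothesis. The example does not contradict bounds that include the grid mesh as an additive term.

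## 7 Discussion

PATSO's leading error has three sources: fresh sampling noise, exploration, and its children's past errors. At a split child, CVaR selects the most negative of those errors, which converts noise into bias. In a long delayed lottery, independent runs agree with one another much more closely than with the true value. Their spread is therefore a poor measure of accuracy.

On regular trees, refreshing the stored backups removes phantom risk and at least halves the gain at each level. Rounding can remove inherited errors from the limit altogether, at the price of a changed target and instability on cell boundaries.

## Appendix A. CVaR Preliminaries

By (1), CVaR is monotone, concave, positively homogeneous and $1/\tau$-Lipschitz in $L^1$. For laws on $[0,M]$, it is therefore $M/\tau$-Lipschitz in the uniform distance between distribution functions. We also use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality $\mathbb P(\|F_m-F\|_\infty>x)\le2e^{-2mx^2}$ for $m$ independent samples.

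### A.1 Samples with Exact Child Values

At a fixed edge with value $Q$, put
$$
\bar Q_m:=\operatorname{CVaR}_\tau(g_1,\dots,g_m),\qquad
R_m(y):=\frac1\tau\sum_{i\le m}\big(\mathbb E(y-g)_+-(y-g_i)_+\big).
$$
The next lemma is a sequential form of the classical expansion [7, 8].

**Lemma A.1.** *The sequence $m(\bar Q_m-Q)$ is root-bounded, and*
$$
n^{-1/2}\max_{m\le n}\big|m(\bar Q_m-Q)-\max\{R_m(\eta),R_m(\eta')\}\big|\to0\quad\text{in probability}.
$$

*Proof.* The sequence $D_m:=m\|F_m-F\|_\infty$ is a nonnegative submartingale. By DKW and Doob's inequality it is root-bounded. Since $m|\bar Q_m-Q|\le MD_m/\tau$, the first claim follows.

Let $\psi(y):=y-\mathbb E(y-g)_+/\tau$. Then $\psi\le Q$, with equality on $[\eta,\eta']$, and
$$
m(\bar Q_m-Q)=\max_y\{m(\psi(y)-Q)+R_m(y)\}.
$$
The maximum is attained at an empirical quantile, whose distance $d_m\le M$ from $[\eta,\eta']$ tends to zero almost surely.

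The function $R_m$ is $D_m/\tau$-Lipschitz. It is affine on $[\eta,\eta']$, because $\mathbb P(\eta<g<\eta')=0$. The difference in the statement therefore lies in $[0,d_mD_m/\tau]$, which proves the second claim. ∎

### A.2 The Lower Tail of a Running Mean

**Lemma A.2.** *For a standard Brownian motion $B$ and $\theta\in(0,1]$,*
$$
\mathbb E\operatorname{CVaR}_\theta\big(B(U)/U\big)=-2c_0\sqrt{(1-\theta)/\theta}.
$$

*Proof.* Let $A_x$ be the Lebesgue measure of $\{u\le1:B(u)\le xu\}$. By [13], its density at $\nu\in(0,1)$ is
$$
\pi_x(\nu)=2\,\mathbb E\Big[\big(x+G/\sqrt\nu\big)_+\big(G'/\sqrt{1-\nu}-x\big)_+\Big],
$$
where $G,G'$ are independent standard normals.

Let $Z_\nu$ be the lower $\nu$-quantile of $B(U)/U$ given $B$. Then $Z_\nu\le x$ if and only if $A_x\ge\nu$. For $\nu<\nu'$ this gives $Z_{\nu'}-Z_\nu=\int\mathbf 1\{\nu\le A_x<\nu'\}\,dx$.

Using $\int(x+a)_+(b-x)_+\,dx=(a+b)_+^3/6$ and $\mathbb EG_+^3=\sqrt{2/\pi}$, we obtain
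$$
\frac{d}{d\nu}\mathbb EZ_\nu=\int\pi_x(\nu)\,dx=\frac{c_0}{2}\big(\nu(1-\nu)\big)^{-3/2}.
$$
Also $\int_0^1\mathbb EZ_\nu\,d\nu=\mathbb E[B(U)/U]=0$. Hence $\mathbb EZ_\nu=c_0(2\nu-1)/\sqrt{\nu(1-\nu)}$. Averaging over $\nu\in(0,\theta)$ proves the formula. ∎

## Appendix B. Local Bandit Analysis

**Proof of Theorem 5.2.** Let $K$ be the number of actions, and write $Q_a=Q(s,a)$.

**I. Forced exploration.** Let $n\ge2K$, and let $b$ be a most-pulled action at time $n$. Suppose its last pull came after $t$ earlier pulls. Then $t\ge T_b(t)\ge n/(2K)$. Scores lie in $[0,M]$, so for every $a$,
$$
T_a(t)^{-1/2}\le(M/C)\,t^{-1/4}+T_b(t)^{-1/2}.
$$
Hence $T_a(n)\ge c\sqrt n$ for a deterministic $c>0$.

**II. Accuracy of the scores.** By hypothesis and Markov's inequality, $\mathbb P(|\widehat Q_{a,m}-Q_a|>m^{-1/3})$ decays faster than every power of $m$.

For a stored list of length $l$, the partial sums of the Dirichlet weights are distributed as the order statistics of $l-1$ uniforms. Apply DKW to these uniforms. Conditionally on the past and on $T_a(t)=m$, we get $|\widetilde c_a(t)-\widehat Q_{a,m}|\le m^{-1/3}$ except with probability $O(e^{-c'm^{1/3}})$.

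By step I and a union bound, there is a random time $\Lambda\ge2K$, with all moments finite, such that
$$
|\widetilde c_a(t)-Q_a|\le2T_a(t)^{-1/3}\qquad\text{for all }a\text{ and all }t\ge\Lambda.\tag{5}
$$

**III. Suboptimal actions.** If a suboptimal $a$ is selected at $t\ge\Lambda$, its bonus is at least $\Delta_a-4(c\sqrt t)^{-1/3}$. For each $\varepsilon\in(0,1)$ there is therefore a constant $t_\varepsilon$ such that
$$
T_a(n)\le\Lambda+t_\varepsilon+(1+\varepsilon)C^2\sqrt n/\Delta_a^2.
$$
This gives the upper limit and shows that $T_a(n)$ is root-bounded. The identity
$$
n\,e_s(n)=\sum_aT_a(n)\big(\widehat Q_{a,T_a(n)}-Q_a\big)-\sum_a\Delta_aT_a(n)\tag{6}
$$
then shows that $n\,e_s(n)$ is root-bounded.

For the lower limit, some action receives at least $\varepsilon n/K-1$ of the pulls between times $(1-\varepsilon)n$ and $n$. At the last of these pulls its bonus is $o(1)$, so its index is at most $V(s)+o(1)$. The bonus of $a$ at that time is then at most $\Delta_a+o(1)$. Thus
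$$
T_a(n)\ge(1-o(1))\sqrt{1-\varepsilon}\;C^2\sqrt n/\Delta_a^2.
$$
Let $\varepsilon\to0$.

**IV. Optimal actions.** Since $T_a(t)\le t$, the error in (5) is at most $(2/C)t^{-1/12}$ times the bonus of $a$. Take $b$ and $t$ as in step I. By step III, $b$ is optimal for large $n$. Comparing its index with that of any optimal $a$ gives $T_a(t)\ge(1-o(1))T_b(t)$. Hence $T_a(n)/T_b(n)\to1$. The optimal counts sum to $n-O(\sqrt n)$, which completes the proof. ∎

## Appendix C. MCTS Convergence Proofs

### C.1 One-Step Expansion

**Proof of Lemma 5.3.** Let $D_n(\varepsilon)$ be the difference quotient in the statement, with $\varepsilon$ in place of $\varepsilon_n$.

**I. Lower bound.** Take $U$ independent of $(g,S)$, and put $Z:=f_S(U)$. By (3), the empirical law of $(g_i,S_i,i/m)$ converges weakly to the law of $(g,S,U)$. By concavity, $D_n$ is nonincreasing. For each fixed $\varepsilon>0$, therefore,
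$$
\liminf_nD_n(\varepsilon_n)\ge\frac{\operatorname{CVaR}_\tau(g+\varepsilon Z)-Q}{\varepsilon}\ge\frac{\mathbb E[\xi_\varepsilon Z]}{\tau},
$$
where $\xi_\varepsilon$ is a minimizer in (1) for $g+\varepsilon Z$.

Let $\xi$ be a weak-$*$ limit point of $\xi_\varepsilon$ as $\varepsilon\to0$. Since $Z$ is bounded, $\mathbb E[\xi g]=\tau Q$. On the other hand,
$$
\mathbb E[\xi g]-\tau Q=\mathbb E\big[(1-\xi)(\eta-g)_++\xi(g-\eta)_+\big].
$$
So $\xi=1$ on $\{g<\eta\}$ and $\xi=0$ on $\{g>\eta\}$. It follows that $w_j(u):=\mathbb E[\xi\mathbf 1\{S=j\}\mid U=u]/\tau$ defines a profile in $\mathcal W$. Hence $\mathbb E[\xi Z]/\tau\ge\Phi(f)$.

**II. Upper bound.** Averaging over dyadic intervals preserves $\mathcal W$, so the infimum defining $\Phi(f)$ may be restricted to step profiles. Given such a profile $w$, set
$$
\xi_i:=\mathbf 1\{g_i<\eta\}+\mathbf 1\{g_i=\eta\}\,\frac{\tau w_{S_i}(i/m)-p_{S_i}^<}{p_{S_i}^=},
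$$
with $0/0:=0$. By (3), $\sum_i\xi_i=\tau m+o(m)$ and
$$
\frac1{\tau m}\sum_i\xi_if_{S_i}(i/m)\to\sum_j\int_0^1w_jf_j.
$$
Make the total weight exactly $\tau m$ by adding weight to the smallest unsaturated $g_i$, or removing it from the largest weighted $g_i$. This moves $o(m)$ weight and produces a minimizer in (1) for the unperturbed list. Using these weights for the perturbed list gives $\limsup_nD_n(\varepsilon_n)\le\sum_j\int w_jf_j$. ∎

### C.2 Convergence of PATSO

**Proof of Theorem 5.4.**

**I. Moments.** We show by induction from the leaves that $n\,e_s(n)$ is root-bounded. Suppose this holds for all children of $s$. By (2),
$$
m|\widehat Q_{a,m}-\bar Q_m|\le\frac\gamma\tau\sum_j\sum_{k<m}|e_j(k)|.\tag{7}
$$
The right side increases with $m$, and its $L^p$ norm is $O(\sqrt m)$ by Minkowski's inequality. Together with Lemma A.1, this verifies the hypothesis of Theorem 5.2 and completes the induction.

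Put $X_s^n(t):=\sqrt n\,e_s(\lfloor nt\rfloor)$. We have shown that $\|X_s^n(t)\|_{L^p}=O(t^{-1/2})$ uniformly in $n$. Convergence in law will therefore imply convergence of all moments.

**II. Coupling.** By Donsker's theorem and Skorokhod representation, choose a copy of the run for each $n$ so that, at every edge,
$$
n^{-1/2}\big(R_{\lfloor nt\rfloor}(\eta),R_{\lfloor nt\rfloor}(\eta')\big)\to(W(t),W'(t))
$$
locally uniformly, almost surely. We prove by induction that $X_s^n\to X_s$ locally uniformly in probability.

Assume this for the children $j$ of $s$. Step I and dominated convergence give $\mathbb E\int_0^T|X_j^n-X_j|\to0$ for every $T$.

The following statements also hold in probability, uniformly over $m\in[\delta n,n/\delta]$ for each $\delta>0$:

- the expansion in Lemma A.1;
- condition (3), by Glivenko–Cantelli;
- the limits in Theorem 5.2, and $\widehat Q_{a,T_a(m)}\to Q(s,a)$.

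Every subsequence has a further subsequence along which all these convergences hold almost surely. Fix one and argue pathwise. It suffices to prove convergence at every sequence of times $t_n\to t>0$. Put $m:=\lfloor nt_n\rfloor$.

**III. Edges.** Equation (2) reads $x_i=g_i+n^{-1/2}\gamma X^n_{S_i}(k_i/n)$. By (3), $k_i/n=p_{S_i}t\,i/m+o(1)$ uniformly in $i\le m$.

Let $f_j^\delta(u):=X_j(p_jt\max\{u,\delta\})$. Use local uniform convergence for $i>\delta m$ and $L^1$ convergence for $i\le\delta m$. This gives
$$
\limsup_n\frac1m\sum_{i\le m}\big|X^n_{S_i}(k_i/n)-f^\delta_{S_i}(i/m)\big|
\le\sum_j\Big(\frac1t\int_0^{\delta t}|X_j|+\delta\,|X_j(p_jt\delta)|\Big).
$$
The right side tends to zero with $\delta$, because $X_j(u)=O(u^{-3/4})$.

Both CVaR and $\Phi$ are Lipschitz in $L^1$. Applying Lemma 5.3 to $\gamma f^\delta$ and letting $\delta\to0$ shows that $\sqrt n(\widehat Q_{a,m}-\bar Q_m)$ converges to the infimum term of (4). Lemma A.1 supplies the Brownian term. Thus
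$$
\sqrt n\,\big(\widehat Q_{a,m}-Q(s,a)\big)\to Y_{s,a}(t).
$$

**IV. Nodes.** Apply (6) at time $m$ and multiply by $\sqrt n/m$.

An optimal action has $T_a(m)/n\to t/d$, so by step III it contributes $Y_{s,a}(t/d)/d$. For a suboptimal action, $\sqrt n\,T_a(m)/m\to C^2/(\Delta_a^2\sqrt t)$. Its estimation error therefore contributes zero, and its gap contributes $-C^2/(\Delta_a\sqrt t)$. The sum is $X_s(t)$. ∎

**Proof of Proposition 5.7.** Let $N_j$ count the visits to child $j$ among the first $m$ pulls. The right side of (7) is replaced by $(\gamma/\tau)\sum_{j:N_j\ge1}N_j|e_j(N_j-1)|$, which is root-bounded by induction. In step III, apply Lemma 5.3 with the constant functions $\gamma X_j(p_jt)$. The other steps are unchanged.

On a regular tree, every profile has $\int w_j=(p_j^<+\theta p_j^=)/\tau$. The recursion is therefore linear, and expanding it gives the stated Gaussian law. ∎

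### C.3 Convergence of CATSO

**Proof of Theorem 5.8.** Suppose inductively that $n\,e_j(n)$ is root-bounded for the children of an edge. The support of $r+\gamma V^{\rm grid}(S)$ is compact, so it lies at some distance $\varepsilon>0$ from the midpoints. The $i$-th backup is therefore rounded to $g_i$ unless $|e_{S_i}(k_i)|\ge\varepsilon$.

The probability $\mathbb P(|e_j(k)|\ge\varepsilon)$ decays faster than every power of $k$. Hence the total number of exceptional backups has all moments finite. There are also only $N+1$ pseudo-samples. By the Lipschitz bounds of Appendix A, $\sup_m m|\widehat Q_{a,m}-\bar Q_m|$ has all moments finite.

Lemma A.1 and Theorem 5.2 now continue the induction. The edge limit is that of $\bar Q_m$ alone, and step IV above gives the result. ∎

## Appendix D. Analysis of the Limits

### D.1 Regular Trees

**Proof of Theorem 5.6.** On a regular tree, (4) becomes
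$$
X_s(t)=\zeta_s(t)+\frac\gamma\tau\sum_j\Big(p_j^<\int_0^1X_j(p_jtu)\,du+\theta p_j^=\operatorname{CVaR}_\theta\big(X_j(p_jtU)\big)\Big),\tag{8}
$$
where the last term is zero if $\theta=0$. The input is $\zeta_s(t):=\sigma_sB_s(t)/t-\kappa_s/\sqrt t$, with independent standard Brownian motions $B_s$.

Write $X=\Psi(\zeta)$, regarding $\Psi$ as a deterministic function of inputs on $(0,1]$ that are $O(t^{-3/4})$. By induction, $\Psi$ is monotone and superadditive.

**I. Comparison with the oldest samples.** Let $\Psi^\circ$ be the linear map obtained by using, at every edge, the profile
$$
w_j^\circ(u):=\big(p_j^<+p_j^=\mathbf 1\{u\le\theta\}\big)/\tau.
$$
This profile is optimal for nondecreasing functions, and it maps them to nondecreasing functions. Hence
$$
\Psi\le\Psi^\circ,\quad\text{with equality when all inputs are nondecreasing.}\tag{9}
$$
Since $\gamma\int_0^1w_j^\circ(u)(p_ju)^{-1/2}\,du=\lambda_j$, we have
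$$
\Psi^\circ(\zeta)=\sum_{v:\Pi_v>0}\Pi_v\,\mathbb E_L\big[\sqrt{L_v}\,\zeta_v(L_v)\big].\tag{10}
$$
Here $L_v$ is the product of independent factors $p_jU_j$ along the path to $v$, and $U_j$ has density proportional to $w_j^\circ(u)u^{-1/2}$.

**II. Bias.** Taking expectations in (9) and (10) gives $\mu\ge\sum_v\Pi_v\kappa_v$.

For the upper bound, replace $B_v(t)/t$ by the smaller process $\inf_{t'\ge t}B_v(t')/t'$. By time inversion and the reflection principle, its mean is $-\sqrt{2/(\pi t)}$. All inputs are now nondecreasing, so (9) and (10) give the claimed bound.

For the last bound, put $\mu_s:=-\mathbb EX_s(1)\ge0$. Using $w^\circ$ at one edge gives $\mu_s\ge\sum_j\lambda_j\mu_j$. Also $\mathbb E[X_j(t)\mid B_j]\le\sigma_jB_j(t)/t$. For $\theta>0$, Jensen's inequality and Lemma A.2 therefore yield
$$
\mathbb E\operatorname{CVaR}_\theta\big(X_j(p_jU)\big)\le-\frac{2c_0\sigma_j}{\sqrt{p_j}}\sqrt{\frac{1-\theta}{\theta}}.
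$$
Substituting in (8) gives $\mu_s\ge c_0\sum_j\lambda_j\chi_j\sigma_j$. Use this inequality at depth $h-1$, and use $\mu_s\ge\sum_j\lambda_j\mu_j$ above it. This proves (a).

**III. Variance.** Shift each $B_v$ by $\phi_v(t)=\int_0^t\dot\phi_v$, with $\dot\phi_v\in L^2(0,1)$. Let $\phi_v^*(t)$ be the integral over $(0,t)$ of the decreasing rearrangement of $|\dot\phi_v|$. Then $|\phi_v|\le\phi_v^*$, and $\beta_v(t):=\sigma_v\phi_v^*(t)/t$ is nonincreasing.

By superadditivity, monotonicity and (9), the change in $X$ is at least $\Psi(-\beta)=-\Psi^\circ(\beta)$. Applying this also to the reverse shift bounds the absolute change by
$$
\Psi^\circ(\beta)=\sum_v\Pi_v\sigma_v\,\mathbb E\frac{\phi_v^*(L_v)}{\sqrt{L_v}}
\le\sum_v\Pi_v\sigma_v\sqrt{\rho_v}\,\|\dot\phi_v\|_2.
$$
The last step is Cauchy–Schwarz. With $L_v'$ an independent copy of $L_v$, the constant is
$$
\rho_v:=\mathbb E\frac{\min\{L_v,L_v'\}}{\sqrt{L_vL_v'}}
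=\mathbb E\,e^{-|\log L_v-\log L_v'|/2}
=\int_{\mathbb R}\frac{\big|\mathbb EL_v^{i\omega/2}\big|^2}{\pi(1+\omega^2)}\,d\omega.
$$
Each $\sqrt{U_j}$ is a mixture of uniform variables on $(0,1)$ and $(0,\sqrt\theta)$. Thus $|\mathbb EU_j^{i\omega/2}|^2\le1/(1+\omega^2)$, and
$$
\rho_v\le\int_{\mathbb R}\frac{d\omega}{\pi(1+\omega^2)^{|v|+1}}=\binom{2|v|}{|v|}4^{-|v|}.
$$
So $X$ is $\Sigma$-Lipschitz in the Cameron–Martin norm $(\sum_v\|\dot\phi_v\|_2^2)^{1/2}$.

By the Gaussian Poincaré and concentration inequalities [14], such a functional has variance at most $\Sigma^2$, and exceeds its mean by $x$ with probability at most $e^{-x^2/(2\Sigma^2)}$. This proves (b).

**IV. Normality.** Children with $\lambda_j=0$ have zero weight in every profile and may be ignored. Suppose the condition in (c) holds. Every split child then has the deterministic nondecreasing limit $-\mu_j/\sqrt t$, so $w^\circ$ is optimal at its edge. At every other edge, $w^\circ$ is the only profile. Hence $X=\Psi^\circ(\zeta)$, which is Gaussian with the stated mean.

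Conversely, suppose the condition fails at a node $v_0$. Let $\Psi^\flat$ be the linear map given by the constant profiles $w_j^\flat:=\int w_j^\circ$. Both $\Psi^\circ(\zeta)$ and $\Psi^\flat(\zeta)$ are Gaussian, and both are at least $X$. Their variances have the form
$$
\sum_v\sigma_v^2m_v^2\;\mathbb E\frac1{\max\{\widetilde L_v,\widetilde L_v'\}}.
$$
Here $m_v$ is the path product of $\gamma\int w_j^\circ$, and $\widetilde L_v,\widetilde L_v'$ are independent copies of the path product of $p_j\widetilde U_j$. For $\Psi^\flat$ the $\widetilde U_j$ are uniform. For $\Psi^\circ$ their densities are proportional to $w_j^\circ$.

Under the quantile coupling, the factors for $\Psi^\circ$ are no larger than those for $\Psi^\flat$. At a split child they are almost surely strictly smaller. The term $v_0$ therefore makes the two variances different.

If one Gaussian variable is almost surely at most another, their variances are equal, as one sees by comparing quantiles in both tails. So $X$ cannot be Gaussian. ∎

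### D.2 The Delayed Lottery

**Proof of Theorem 6.1.** Each deterministic edge has $p^<=0$, $p^==1$ and $\theta=\tau$. Its gain is $\lambda$, and $\chi=\sqrt{1-\tau}$. Indexing the nodes by their distance from the lottery, (8) reads
$$
X_0(t)=\sigma B(t)/t,\qquad X_{h+1}(t)=\gamma\operatorname{CVaR}_\tau\big(X_h(tU)\big).
$$
The lower bound on the bias follows from Theorem 5.6(a), and equality at $H=1$ from Lemma A.2. The variance bound follows from Theorem 5.6(b) and $\binom{2H}{H}4^{-H}\le(\pi H)^{-1/2}$.

For the upper bound, observe that $X_1(t)/\gamma$ is the smallest average of $X_0$ over a subset of $(0,t]$ of measure $\tau t$. Allowing subsets of $(0,T]$ and letting $T\to\infty$ gives the decreasing limit
$$
\underline X(t):=\lim_{T\to\infty}\gamma\operatorname{CVaR}_{\tau t/T}\big(X_0(TU)\big)\le X_1(t).
$$
The process $\underline X$ is nondecreasing, because CVaR is nondecreasing in its level. By Lemma A.2, scaling and monotone convergence,
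$$
\mathbb E\underline X(t)=-\lim_{T\to\infty}\frac{2c_0\gamma\sigma}{\sqrt T}\sqrt{\frac{T-\tau t}{\tau t}}=-\frac{c_0\sigma\lambda}{\sqrt t}.
$$
By (9), the remaining $H-1$ edges act linearly on $\underline X$, and each multiplies its mean by $\lambda$. Hence $-\mathbb EX^{(H)}\le c_0\sigma\lambda^H$.

Finally, the inequality $\mu_s\ge\sum_j\lambda_j\mu_j$ shows that $-\mathbb EX^{(H)}/(\sigma\lambda^H)$ is nondecreasing in $H$. It is bounded, so it converges. The variance bound then gives convergence in $L^2$. ∎

### D.3 The Cell Boundary

**Proof of Proposition 6.2.** Let $Z_k$ count the zeros among the first $k$ lottery draws. Including pseudo-samples, the lottery edge has counts $(Z_k+1,\,1,\,k-Z_k+1)$ on $(0,1,2)$.

If $Z_k+2\le(k+3)/2$, its CVaR equals $2-(4Z_k+6)/(k+3)$. Otherwise its CVaR is below $1$, and $4Z_k-k>-3$. The parent's backup is half of this CVaR. It is therefore rounded to $0$ when $4Z_k-k>-3$, and to $1$ when $4Z_k-k<-3$.

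The process $4Z_k-k$ is a centered random walk with finite positive variance. The fraction of time such a walk is positive converges in law to the arcsine distribution [15]. The fraction of time it spends in $[-3,0]$ tends to zero in probability. So the fraction $A_m$ of backups rounded to $0$ converges in law to $A$. Since
$$
\widehat Q_{1,m}=(1-2A_m)_++O(1/m),
$$
the first claim follows.

The law of $A$ has support $[0,1]$. Hence, for every $\varepsilon>0$, the events $\{\limsup A_m\ge1-\varepsilon\}$ and $\{\liminf A_m\le\varepsilon\}$ have positive probability. They are invariant under finite permutations of the draws, so by the Hewitt–Savage law they have probability one. This gives the lower and upper limits of $\widehat Q_{1,m}$.

Step I of Appendix B uses only bounded scores, so both root actions are pulled infinitely often. Since $\widehat Q_{2,m}\to1/4$ almost surely, the recommendation changes infinitely often. ∎

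## Appendix E. Limitations

**Order of limits.** The tree is fixed while $n\to\infty$. We give no rate for the convergence in Theorem 5.4, and deep trees may need very large budgets before the limit describes them. We ran no experiments.

**Scope.** Theorem 5.4 needs no regularity, but the explicit bounds of Theorem 5.6 do. We do not classify CATSO when backup supports meet cell boundaries, as they typically do for continuous rewards. Capped PATSO and adaptive grids are not covered.
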